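# The Spectrum of a Random Circular Arc Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random circular arc graphs (RCAGs) were recently introduced as a distribution-free tool for testing the randomness of circular data. We ask what the eigenvalues of these graphs look like. For i.i.d. continuous observations, we prove that the eigenvalue distribution of an RCAG on $n$ vertices, divided by $(\log n)/2\pi$, converges to the standard Cauchy law. We also determine the $k$th largest eigenvalue to first order whenever $k\to\infty$ and $k/n$ stays below $1/2$. For a wide class of stationary time series, we obtain the limit as an explicit mixture. It is Cauchy exactly when two consecutive observations are exchangeable, and its atom at zero equals the total variation distance between the law of this pair and that of its time reversal. The same method gives Cauchy laws for random permutation graphs and random circle graphs.

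## 1 Introduction

A test of randomness needs a statistic whose null law does not involve the unknown distribution of the data. For circular data, Gehlot and Laha (2025) obtain such statistics from a graph. They pair consecutive observations into arcs and join two arcs when they intersect. They call the result a *random circular arc graph* (RCAG), study its edges, degrees, connectedness and Hamiltonian cycles, and base tests on the first two of these. The construction is the circular counterpart of the *random interval graph* of Scheinerman (1988).

The eigenvalues of an RCAG are also distribution-free, and we ask how they are distributed. Existing theory reaches only the extreme ones. Graph limits of circular arc graphs are described by Diaconis et al. (2013), and those of random permutation and circle graphs by Bassino et al. (2024). For fixed $k$, the $k$th largest eigenvalue divided by $n$ converges to an eigenvalue of the limiting integral operator (Koltchinskii and Giné, 2000). These results leave even the size of a typical eigenvalue undetermined, and we know of no result on the bulk of the spectrum for any of the three models.

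Two comparisons suggest different answers. A graph with independent edges and the same edge probability $5/6$ has typical eigenvalues of order $\sqrt n$. An interval graph has typical eigenvalues of order at most one (Remark 2.2). We show that an RCAG resembles neither. Its typical eigenvalues are of order $\log n$, and they follow the Cauchy law (Theorem 2.6). More precisely, the $k$th largest eigenvalue satisfies

$$\lambda_k\sim\frac{\log k}{2\pi}\,\cot\frac{\pi k}{n}$$

in probability whenever $k\to\infty$ and $\limsup k/n<1/2$ (Theorem 2.7). For dependent observations, the limit records the failure of time reversibility (Theorem 3.1).

The proof reduces the adjacency matrix to a kernel matrix built from Fourier modes in the plane. We then use the leave-one-out resolvent method of Marchenko and Pastur (1967), in the form developed by Silverstein and Bai (1995) and Bai and Zhou (2008). For kernel matrices, this method is usually applied in growing dimension (El Karoui, 2010; Cheng and Singer, 2013). In fixed dimension it can fail: random Fourier matrices with consecutive frequencies do not obey the Marchenko–Pastur law (Ryan and Debbah, 2009). It succeeds here because the relevant frequencies fill a hyperbolic cross, which has little overlap with most of its translates. Apart from their atoms, the components of our limiting mixture are the rectangular Cauchy laws found in free probability by Benaych-Georges (2007).

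Section 2 treats the RCAG under randomness, together with the two related graph models. Section 3 treats dependent observations and derives a test. Section 4 lists some open questions.

## 2 Random Circular Arc Graphs

### 2.1 Introduction and Basic Definitions

Identify the circle $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. Given observations $\theta_1,\dots,\theta_{2n}$, put $a_j=\theta_{2j-1}$ and $b_j=\theta_{2j}$. The $j$th arc runs anticlockwise from $a_j$ to $b_j$. Let $A$ be the adjacency matrix of the intersection graph of these arcs. With $J$ the all-ones matrix, $D=J-I-A$ records the disjoint pairs.

By *randomness* we mean that the observations are i.i.d. with a continuous distribution function. The graph depends only on their cyclic order, so in this case we may take them to be uniform.

Write $\ell_n=(\log n)/2\pi$ and $e(x)=\exp(2\pi ix)$. A Hermitian matrix $H$ has eigenvalues $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$ and empirical eigenvalue distribution $\mu(H)$. For any matrix $B$, let $N(B;t)$ be the number of its singular values exceeding $t$. We use the following standard facts (Horn and Johnson, 2013).

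* **(F1)** $N(B+B';t+t')\le N(B;t)+N(B';t')$, and $N(B;t)\le\min\{\operatorname{rank}B,\ \|B\|_F^2/t^2\}$.
* **(F2)** If $H,E$ are Hermitian and $N(E;t)\le r$, then $\lambda_{k+r}(H)-t\le\lambda_k(H+E)\le\lambda_{k-r}(H)+t$.
* **(F3)** Deleting $r$ rows and the corresponding columns of $H$ lowers the number of eigenvalues in $(-\infty,x]$ by between $0$ and $r$.

For $0\le\delta\le1$, let $\nu_\delta$ be the measure with an atom of mass $\delta$ at zero and density

$$\frac{\sqrt{\big((1-\delta^2)x^2-\delta^2\big)_+}}{\pi|x|(1+x^2)}\tag{1}$$

elsewhere. We will see that it is a probability measure. Note that $\nu_0$ is the standard Cauchy law.

Finally, let $\psi(x)=\frac12-\{x\}$ for $x\notin\mathbb Z$, where $\{x\}$ is the fractional part, and let $\psi=0$ on $\mathbb Z$. This function is odd, with Fourier series $\sum_{p\ne0}e(px)/(2\pi ip)$. For distinct $u,v\in[0,1)$,

$$\psi(v-u)=\mathbf 1\{u<v\}-\tfrac12+u-v.\tag{2}$$

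### 2.2 Staircase matrices

We first show that a single comparison of endpoints cannot affect the spectrum on the scale $\log n$. Call a matrix with entries $\mathbf 1\{u_i<v_j\}$ a *staircase*.

**Lemma 2.1.** *If $B$ is a staircase with at most $n$ rows and at most $n$ columns, then $N(B;t)\le4n/t+1$ for $t\ge1$.*

*Proof.* List the $u_i$ and $v_j$ in increasing order, with the $v$'s first in case of ties. Cut the list into consecutive groups of size $\lfloor t\rfloor$, the last possibly shorter. There are at most $4n/t+1$ groups. Write $B=B'+B''$, where $B'$ keeps the entries for which $u_i$ and $v_j$ lie in different groups.

A row of $B'$ depends only on the group of $u_i$, so the rank of $B'$ is at most the number of groups. After reordering, $B''$ is block diagonal, with 0–1 blocks having at most $t$ rows and columns. Hence $\|B''\|\le t$, and (F1) applies. ∎

Call a matrix *elementary* if it is a sum of boundedly many terms, each of which has bounded rank, or has bounded norm, or is a staircase multiplied on both sides by bounded diagonal matrices. Here all bounds are independent of $n$. By Lemma 2.1 and (F1), an elementary matrix $E$ satisfies

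$$N(E;t)\le C(n/t+1)\qquad(t\ge C)\tag{3}$$

for some constant $C$. Taking $t=\sqrt{\ell_n}$ in (F2), we see that adding a Hermitian elementary matrix to $H$ changes $\mu(H/\ell_n)$ by $o(1)$ in Lévy distance.

**Remark 2.2.** Two intervals on a line are disjoint when one ends before the other begins. The adjacency matrix of any interval graph is therefore $J-I-B-B^{\mathsf T}$ for a staircase $B$, and it satisfies (3). For arcs, disjointness can require two comparisons at once, and this is the source of the logarithm.

### 2.3 The hyperbolic cross

Let $\Gamma(T)=\{(p,q)\in\mathbb Z^2:0<|pq|\le T\}$. Dirichlet's divisor estimate and partial summation give

$$|\Gamma(T)|\sim4T\log T,\qquad\sum_{|pq|>T}(pq)^{-2}\sim\frac{4\log T}{T}.\tag{4}$$

**Lemma 2.3.** *Let $T\asymp n/\log n$, and put $\gamma(h)=|\Gamma(T)\cap(\Gamma(T)-h)|$. For every $\beta>0$, only $o(n)$ vectors $h\in\mathbb Z^2$ satisfy $\gamma(h)>\beta n$.*

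*Proof.* At most $4T(1+\log_+(v/u))$ points of $\Gamma(T)$ have $u\le|p|\le v$. Put $H_i=\max(|h_i|,1)$, and suppose that both $k=(p,q)$ and $k+h$ lie in $\Gamma(T)$.

If $|p|<H_1/2$, then $H_1=|h_1|$, and the first coordinate of $k+h$ has modulus between $H_1/2$ and $3H_1/2$. This leaves $O(T)$ possibilities. The case $|q|<H_2/2$ is the same. In the remaining case, $H_1/2\le|p|\le2T/H_2$. Thus

$$\gamma(h)\le CT\Big(1+\log_+\frac{T}{H_1H_2}\Big).$$

Since $n\asymp T\log T$, there is $\alpha>0$ such that $\gamma(h)>\beta n$ forces $H_1H_2\le T^{1-\alpha}$ for large $n$. The number of such $h$ is $O(T^{1-\alpha}\log T)=o(n)$. ∎

### 2.4 The product kernel

Let $d\in\{1,2\}$, and give each index $j\le n$ a deterministic type $r_j\in\{1,\dots,d\}$. Suppose that $n_r$ indices have type $r$ and that $n_r/n\to\rho_r$. For $d=1$, set

$$\sigma=(1),\qquad\bar r=r,\qquad\delta=0,$$

and for $d=2$, set

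$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\bar r=3-r,\qquad\delta=|\rho_1-\rho_2|.$$

**Proposition 2.4.** *Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb T^2$, and let*

$$H_{ij}=\ell_n^{-1}\,\sigma_{r_ir_j}\,\psi(x_{j1}-x_{i1})\,\psi(x_{j2}-x_{i2}).$$

*Then $\mu(H)\to\nu_\delta$ weakly in probability.*

*Proof.* Fix $y>0$. Put $G=(H-iy)^{-1}$ and $g_r=n^{-1}\sum_{j:r_j=r}\mathbb EG_{jj}$. We also fix $\varepsilon\in(0,1)$, which tends to zero after $n\to\infty$. Constants in $O(\cdot)$ may depend on $y$ but not on $\varepsilon$.

**Step 1: truncation.** For $k=(p,q)$ with $pq\neq0$, put $t_k=-n/(2\pi pq\log n)$. The Fourier series of $\ell_n^{-1}\psi(x_1)\psi(x_2)$ is $n^{-1}\sum_kt_ke(k\cdot x)$. By (4),

$$\frac1n\#\{k:|t_k|>u\}\to\frac2{\pi u}\quad(u>0),\qquad\frac1n\sum_{|t_k|<\varepsilon}t_k^2\to\frac{2\varepsilon}\pi.\tag{5}$$

Let $\Lambda=\{k:\varepsilon\le|t_k|\le1/\varepsilon\}$. With $f_r$ the standard basis of $\mathbb C^d$, define

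$$u_j=n^{-1/2}\big(e(k\cdot x_j)\big)_{k\in\Lambda}\otimes f_{r_j},\qquad U=(u_1,\dots,u_n),\qquad W=\operatorname{diag}(t_k)_{k\in\Lambda}\otimes\sigma.$$

Then $H=U^*WU+H'+H''$, where $H'$ collects the modes with $|t_k|>1/\varepsilon$ and $H''$ is the remainder. All these matrices have zero diagonal, because $t_k$ is odd in $p$. By (5) and Parseval's identity, $\operatorname{rank}H'=O(\varepsilon n)$ and $\mathbb E\|H''\|_F^2=O(\varepsilon n)$. In particular, $H''$ has expected trace norm $O(\sqrt\varepsilon\,n)$.

Since $W$ is indefinite, we regularize it. Put $\eta=\varepsilon^4$ and $W_\eta=(W^{-1}+i\eta)^{-1}$. We have $\|W_\eta-W\|\le\varepsilon^2$ and $\|U\|_F^2=|\Lambda|=O(n/\varepsilon)$. Hence $U^*(W_\eta-W)U$ has trace norm $O(\varepsilon n)$.

As $\operatorname{Im}W_\eta\le0$, the matrix $\tilde G=(U^*W_\eta U-iy)^{-1}$ has norm at most $1/y$. Define $\tilde g_r$ from $\tilde G$ as $g_r$ was defined from $G$. The resolvent identity gives, for large $n$,

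$$g_r=\tilde g_r+O(\sqrt\varepsilon).\tag{6}$$

**Step 2: concentration of a quadratic form.** Let

$$R=\Big(W^{-1}+i\eta+\frac iy\sum_ju_ju_j^*\Big)^{-1},$$

and let $R_j$ be the same matrix with the $j$th summand omitted. These matrices have norm at most $1/\eta$ and nonpositive imaginary part. Put $Q_j=u_j^*R_ju_j$. The Woodbury identity gives $\tilde G=(i/y)I+y^{-2}U^*RU$. The Sherman–Morrison formula then gives

$$\tilde G_{jj}=\frac1{Q_j-iy},\qquad\frac iyRu_j=\tilde G_{jj}R_ju_j.\tag{7}$$

Let $P_r$ be the projection onto $\mathbb C^\Lambda\otimes f_r$, and put $\xi_r=n^{-1}\mathbb E\operatorname{tr}P_rR$. We claim that

$$\max_j\mathbb E|Q_j-\xi_{r_j}|^2\to0.\tag{8}$$

Let $B$ be the diagonal block of $R_j$ belonging to type $r_j$. It is independent of $x_j$, and

$$Q_j=\sum_hc_h\,e(h\cdot x_j),\qquad c_h=\frac1n\sum_{k:\ k,\,k+h\in\Lambda}B_{k,k+h}.$$

Consequently $\mathbb E|Q_j-\mathbb Ec_0|^2=\operatorname{Var}c_0+\sum_{h\ne0}\mathbb E|c_h|^2$. We make three observations.

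1. Translating all the points by $x\in\mathbb T^2$ preserves their law. It conjugates $R_j$ by $\operatorname{diag}(e(k\cdot x))\otimes I$, since this matrix commutes with $W$. It therefore multiplies $c_h$ by $e(-h\cdot x)$, so $\mathbb Ec_h=0$ for $h\ne0$.
2. Resampling one point changes $R_j$ by a matrix of rank at most 2 and norm at most $2/\eta$. Now $nc_h$ is the trace of $B$ times a partial shift, so $c_h$ changes by at most $4/(\eta n)$. The Efron–Stein inequality gives $\operatorname{Var}c_h\le8/(\eta^2n)$.
3. We have $\Lambda\subset\Gamma(T)$ with $T=n/(2\pi\varepsilon\log n)$. By Cauchy–Schwarz,
$$\sum_{h:\gamma(h)\le\beta n}|c_h|^2\le\frac\beta n\|B\|_F^2\le\frac{\beta|\Lambda|}{\eta^2n}.$$

By Lemma 2.3 and the first two observations, $h=0$ and the vectors with $\gamma(h)>\beta n$ contribute $o(1)$ in total. The third observation handles the other vectors on letting $\beta\to0$. Finally, $|\mathbb Ec_0-\xi_{r_j}|\le2/(\eta n)$ because $R-R_j$ has rank one. This proves (8).

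**Step 3: the limiting equation.** Replacing $W$ by $-W$ turns $R$ into $-R^*$. For $d=2$, this replacement is effected by conjugation with $P_1-P_2$, which fixes each $u_ju_j^*$. For $d=1$, it is effected by the permutation $(p,q)\mapsto(-p,q)$, which preserves the law of $U$. In both cases it follows that $\xi_r$ is purely imaginary. We may therefore write

$$\frac{n_r/n}{\xi_r-iy}=iv_r,\qquad0\le v_r\le1/y.\tag{9}$$

By (7) and (8), $\tilde g_r=iv_r+o(1)$.

Put $w_r=v_r+\eta$ and $\bar R=(W^{-1}+i\sum_rw_rP_r)^{-1}$, so that $\|\bar R\|\le1/\eta$. From $\bar R-R=R(R^{-1}-\bar R^{-1})\bar R$ and (7),

$$\operatorname{tr}P_s(\bar R-R)=\sum_j\tilde G_{jj}\,u_j^*\bar RP_sR_ju_j-\sum_riv_r\operatorname{tr}(P_r\bar RP_sR).$$

Take expectations. Since $\|u_j\|^2=|\Lambda|/n$ is bounded for fixed $\varepsilon$, (8) lets us replace $\tilde G_{jj}$ by $(\xi_{r_j}-iy)^{-1}$ at a total cost of $o(n)$. Next, $u_j$ is independent of $R_j$, and $\mathbb Eu_ju_j^*=P_{r_j}/n$. After averaging over $u_j$, we may replace $R_j$ by $R$ at a total cost of $o(n)$. The two sums then cancel by (9). Thus

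$$\xi_r=\frac1n\operatorname{tr}P_r\bar R+o(1)=-\frac in\sum_{k\in\Lambda}\frac{w_{\bar r}\,t_k^2}{1+w_rw_{\bar r}t_k^2}+o(1).$$

The last equality comes from inverting $2\times2$ blocks when $d=2$, and from pairing $t_k$ with $-t_k$ when $d=1$. Substituting in (9) and using (5), we obtain

$$\rho_r=yv_r+\frac2\pi\int_\varepsilon^{1/\varepsilon}\frac{v_rw_{\bar r}}{1+w_rw_{\bar r}u^2}\,du+o(1).$$

For $c>0$ we have $\frac2\pi\int_0^\infty c/(1+cu^2)\,du=\sqrt c$, and the ranges $u<\varepsilon$ and $u>1/\varepsilon$ contribute at most $(c+1)\varepsilon$. Since $\eta=\varepsilon^4$, the integral term above equals $\sqrt{v_rv_{\bar r}}+O(\varepsilon)$. Now use (6) and let $\varepsilon\to0$. Every limit point of $(g_r)_r$ has the form $(iv_r)_r$, with $v_r\ge0$ and

$$\rho_r=yv_r+\sqrt{v_rv_{\bar r}}.\tag{10}$$

**Step 4: solution.** Put $\tau=y\sum_rv_r$. For $d=1$, (10) gives $\tau=y/(y+1)$. For $d=2$, it gives $\sqrt{v_1v_2}=(1-\tau)/2$ and $\{yv_1,yv_2\}=\{(\tau\pm\delta)/2\}$. Hence $\delta\le\tau\le1$ and $y^2(1-\tau)^2=\tau^2-\delta^2$. This equation has exactly one solution in $[\delta,1]$. In both cases,

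$$\tau=\frac{y^2+\delta^2}{y^2+\sqrt{(1-\delta^2)y^2+\delta^2}}.\tag{11}$$

We have shown that $n^{-1}\mathbb E\operatorname{tr}G\to i\tau/y$ for every $y>0$. Since $\tau\to1$ as $y\to\infty$, the measures $\mathbb E\mu(H)$ converge weakly to a probability measure. By analytic continuation, its Stieltjes transform in the upper half-plane is

$$\frac{i\sqrt{(1-\delta^2)z^2-\delta^2}-z^2}{z(1+z^2)},$$

where the square root has positive imaginary part. Stieltjes inversion gives an atom of mass $\delta$ at zero and the density (1).

Finally, resampling one point changes $H$ by a matrix of rank at most 2. The Efron–Stein inequality gives $\operatorname{Var}(n^{-1}\operatorname{tr}G)=O(1/n)$, so the convergence holds in probability. ∎

### 2.5 The Cauchy law

We now locate copies of the product kernel inside the RCAG. Cut the circle into $M$ equal intervals $I_1,\dots,I_M$. Say that an arc lies in the *cell* $(s,t)$ if $(a_j,b_j)\in I_s\times I_t$.

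**Proposition 2.5.** *Fix $M$. Suppose that the $n$ arcs are independent, and that a deterministic number $n_{st}$ of them are uniform in the cell $(s,t)$, where $n_{st}/n\to\rho_{st}$. Put $\delta_{st}=|\rho_{st}-\rho_{ts}|/(\rho_{st}+\rho_{ts})$, with $0/0=0$. Then the Lévy distance between $\mu(A/\ell_n)$ and $\sum_{s,t}\rho_{st}\nu_{\delta_{st}}$ is at most $\sum_s\rho_{ss}+o_P(1)$.*

*Proof.* Delete the arcs in the cells $(s,s)$. By (F3), this accounts for the term $\sum_s\rho_{ss}$. Consider the block of $D$ with rows $i$ in the cell $(s,t)$ and columns $j$ in the cell $(s',t')$. There are three cases.

* If $s=s'$, both arcs contain the right end of $I_s$. If $t=t'$, both contain the left end of $I_t$. In either case the block is zero.
* If the two cells otherwise share at most one interval, the cyclic order of the four endpoints is decided by at most one comparison. The block is then constant or a staircase.
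* If $(s',t')=(t,s)$, the entries are $\mathbf 1\{b_i<a_j\}\,\mathbf 1\{b_j<a_i\}$.

Up to an elementary matrix, $D$ is therefore a direct sum over $s<t$ of bipartite matrices, each joining the cell $(s,t)$ to the cell $(t,s)$.

Fix $s<t$ with $\rho_{st}+\rho_{ts}>0$; the other summands have $o(n)$ rows. Rescale $I_s$ and $I_t$ to $[0,1)$. Put $x_i=(b_i,1-a_i)$ in the cell $(s,t)$, and $x_j=(a_j,1-b_j)$ in the cell $(t,s)$. These points are independent and uniform in the unit square, and the entries become $\mathbf 1\{x_{i1}<x_{j1}\}\mathbf 1\{x_{i2}<x_{j2}\}$.

By (2), this block differs from the one with entries $\psi(x_{j1}-x_{i1})\psi(x_{j2}-x_{i2})$ by an elementary matrix. Since $\log(n_{st}+n_{ts})\sim\log n$, Proposition 2.4 with $d=2$ shows that the eigenvalue distribution of the summand, divided by $\ell_n$, tends to $\nu_{\delta_{st}}$. To finish, note that $A+D=J-I$ is elementary and that each $\nu_\delta$ is symmetric. ∎

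**Theorem 2.6.** *Under randomness, $\mu(A/\ell_n)$ converges weakly in probability to the standard Cauchy law.*

*Proof.* Condition on the cells of the arcs. Almost surely $n_{st}/n\to M^{-2}$, so Proposition 2.5 applies with every $\delta_{st}=0$. The Lévy distance from $\nu_0$ is at most $1/M+o_P(1)$, and $M$ is arbitrary. ∎

### 2.6 Large eigenvalues

The next result covers the range between the bulk and the extreme eigenvalues.

**Theorem 2.7.** *Assume randomness. If $k=k(n)\to\infty$ and $\limsup k/n<1/2$, then both $\lambda_k(A)$ and $-\lambda_{n+1-k}(A)$ equal*

$$(1+o_P(1))\,\frac{\log k}{2\pi}\cot\frac{\pi k}n.$$

*Proof.* By passing to subsequences, we may assume that $k/n$ converges. If its limit is positive, the result follows from Theorem 2.6. Suppose then that $k=o(n)$.

Let $y=y(n)$ satisfy $y/\log n\to\infty$ and $y/n\to0$. Put $T=n/(4\pi^2y)$ and $L=T\log T$, so that $T\to\infty$ and $L=o(n)$. We will prove the following.

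$$A\text{ has }(2+o_P(1))L\text{ eigenvalues above }y,\text{ and }(2+o_P(1))L\text{ below }-y.\tag{12}$$

For any constant $c>0$, the choice $y=cn\log k/(2\pi^2k)$ is admissible and gives $2L\sim k/c$. Taking $c$ on either side of 1 then yields the theorem.

Put $\alpha_i=\psi(b_i-a_i)$, $B_{ij}=\psi(a_j-b_i)$ and $s_{ij}=\alpha_i+\alpha_j+B_{ij}+B_{ji}$. For $i\ne j$, the anticlockwise walk $a_i\to b_i\to a_j\to b_j\to a_i$ winds $2-s_{ij}\in\{1,2,3\}$ times around the circle. It winds once exactly when the two arcs are disjoint. Also $s_{ii}=0$. Hence $D_{ij}=s_{ij}(s_{ij}+1)/2$ for all $i,j$. Expanding and using (2), we obtain

$$A=-K+E,\qquad K_{ij}=B_{ij}B_{ji},$$

with $E$ elementary. The kernel defining $K$ has Fourier series

$$\sum_{pq\ne0}\frac{e(pa_i+qb_i)\,e(-qa_j-pb_j)}{4\pi^2pq}.$$

Fix a small $\varepsilon>0$, and let $K_0$ retain the modes in $\Gamma=\Gamma(T/\varepsilon)$. Then $K_0=V^*WV$, where $V$ has columns $n^{-1/2}(e(-pa_j-qb_j))_{(p,q)\in\Gamma}$ and the nonzero entries of $W$ are now $W_{(p,q),(q,p)}=yT/(pq)$.

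Each pair $\{(p,q),(q,p)\}$ with $p\ne q$ gives $W$ the two eigenvalues $\pm yT/|pq|$, and only $o(L)$ modes have $p=q$. By (4), for fixed $c\geq1/2$, the matrix $W$ has $(2/c+o(1))L$ eigenvalues above $cy$, and the same number below $-cy$.

The matrix $S=VV^*$ satisfies $\mathbb E\|S-I\|_F^2\le|\Gamma|^2/n=o(L)$. Hence only $o_P(L)$ of its eigenvalues lie outside $[1-\varepsilon,1+\varepsilon]$. Replace these by 1 to obtain $S'$. The nonzero eigenvalues of $K_0$ are those of $S^{1/2}WS^{1/2}$, which differs from $S'^{1/2}WS'^{1/2}$ by a matrix of rank $o_P(L)$. By Ostrowski's theorem (Horn and Johnson, 2013, Section 4.5), the ordered eigenvalues of $S'^{1/2}WS'^{1/2}$ are those of $W$ multiplied by factors in $[1-\varepsilon,1+\varepsilon]$.

It remains to control $K-K_0$ and $E$. By (4), each off-diagonal entry of $K-K_0$ has mean square $O(\varepsilon\log T/T)$. On the diagonal, $|K_{jj}|\le1/4$, while $(K_0)_{jj}$ is a trigonometric polynomial in $a_j-b_j$. Its $h$th coefficient has modulus at most

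$$\sum_{q\ne0,-h}\frac1{|q(q+h)|}=O\Big(\frac{\log(2+|h|)}{1+|h|}\Big),$$

which is square summable. Therefore $\mathbb E\|K-K_0\|_F^2=O(\varepsilon y^2L+n)=O(\varepsilon y^2L)$ for large $n$. By (F1) and (3),

$$\mathbb EN(K-K_0;\varepsilon^{1/3}y)=O(\varepsilon^{1/3}L),\qquad N(E;\varepsilon y)=O(T/\varepsilon)=o(L).$$

Apply (F2), and let $n\to\infty$ and then $\varepsilon\to0$. This proves (12). ∎

### 2.7 Permutation graphs and circle graphs

The case $d=1$ of Proposition 2.4 settles two other classical models.

**Corollary 2.8.** *Let $A'$ be the adjacency matrix of either the inversion graph of a uniform permutation of $n$ elements, or the crossing graph of $n$ chords with independent uniform endpoints. Then $\mu(\pi A'/\log n)$ converges weakly in probability to the standard Cauchy law.*

*Proof.* Realize the permutation by independent uniform points $x_j$ in the unit square. For $i\ne j$,

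$$A'_{ij}=\tfrac12-\tfrac12\operatorname{sgn}(x_{j1}-x_{i1})\operatorname{sgn}(x_{j2}-x_{i2}).$$

Since $\operatorname{sgn}(v-u)=2\psi(v-u)+2(v-u)$, we have $A'=-2\ell_nH+E$. Here $E$ is elementary and $H$ is the matrix of Proposition 2.4 with $d=1$. The first assertion follows.

For chords, name the endpoints so that $a_j<b_j$, and condition on the cells. Delete the fraction $1/M+o(1)$ of chords in the cells $(s,s)$. Two distinct remaining cells share at most one interval, so the block between them is constant or a staircase. Within a cell, two chords cross exactly when $(a_i-a_j)(b_i-b_j)>0$. Each diagonal block is thus distributed as the adjacency matrix of the inversion graph of a uniform permutation, of size proportional to $n$. Apply the first assertion and let $M\to\infty$. ∎

## 3 Dependent Observations

### 3.1 The limiting distribution

Let $(\theta_t)_{t\in\mathbb Z}$ be a stationary process on the circle, and put $Z_j=(\theta_{2j-1},\theta_{2j})$. We make the following assumption.

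**(S)** The sequence $(Z_j)$ is ergodic, and the conditional law of $\theta_1$ given $(\theta_t)_{t\le0}$ is almost surely absolutely continuous.

Then $Z_1$ has a density $f$. Define

$$\delta(a,b)=\frac{|f(a,b)-f(b,a)|}{f(a,b)+f(b,a)},\qquad\mu_f=\iint\nu_{\delta(a,b)}\,f(a,b)\,da\,db.$$

**Theorem 3.1.** *Under (S), $\mu(A/\ell_n)\to\mu_f$ weakly in probability. Moreover,*

$$\mu_f(\{0\})=\frac12\iint|f(a,b)-f(b,a)|\,da\,db,$$

*and $\mu_f$ is a Cauchy law if and only if $(\theta_1,\theta_2)$ and $(\theta_2,\theta_1)$ have the same distribution.*

*Proof.* Let $f_j$ be the conditional density of $Z_j$ given $(\theta_t)_{t\le2j-2}$. It exists by applying (S) twice. Let a superscript $(M)$ denote averaging over the $M^2$ cells. By dominated convergence,

$$\varepsilon_M:=\tfrac12\mathbb E\|f_1-f_1^{(M)}\|_1\to0.$$

Fix $M$, and let $\kappa_j$ be the cell of $Z_j$. Given the past and $\kappa_j$, the law of $Z_j$ is at expected total variation distance $\varepsilon_M$ from the uniform law on $\kappa_j$. Use a maximal coupling, with fresh auxiliary randomness at each step. This produces $Z_j'$ in the cell $\kappa_j$ with $\mathbb P(Z_j'\ne Z_j)=\varepsilon_M$. Given $\kappa_j$, the past observations and $Z_1',\dots,Z_{j-1}'$, the point $Z_j'$ is uniform in its cell.

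Put $\rho_\kappa=\int_\kappa f$. By the ergodic theorem, the cell $\kappa$ is visited $(\rho_\kappa+o(1))n$ times up to time $n$, almost surely. For $\rho_\kappa>0$, let $Y_{\kappa,m}$ be the value of $Z_j'$ at the $m$th visit to $\kappa$.

The $Y_{\kappa,m}$ are independent and uniform in their cells, by Doob's optional skipping argument, which we recall. Take bounded functions $\varphi_{\kappa,m}$ of mean zero on $\kappa$, only finitely many of them nonzero. Let $m_j$ be the number of visits to $\kappa_j$ up to time $j$. Then $\prod_{j\le n}(1+\varphi_{\kappa_j,m_j}(Z_j'))$ is a bounded martingale of mean one. Letting $n\to\infty$ gives $\mathbb E\prod_{\kappa,m}(1+\varphi_{\kappa,m}(Y_{\kappa,m}))=1$, which proves the assertion.

Proposition 2.5 therefore applies to the arcs $Y_{\kappa,m}$ with $m\le\rho_\kappa n$, and its mixture is $\mu_{f^{(M)}}$. This family differs from $Z_1',\dots,Z_n'$ in $o(n)$ members. By (F3), the expected Lévy distance between $\mu(A/\ell_n)$ and $\mu_{f^{(M)}}$ is at most

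$$\varepsilon_M+\sum_s\rho_{ss}+o(1).$$

Now let $M\to\infty$. The cells $(s,s)$ have total area $1/M$, so $\sum_s\rho_{ss}\to0$. Also $f^{(M)}\to f$ in $L^1$, and $\nu_\delta$ is weakly continuous in $\delta$ by (11). Hence $\mu_{f^{(M)}}\to\mu_f$, which proves the convergence.

The atom of $\mu_f$ has mass $\iint\delta f$. Symmetrizing in $(a,b)$ gives the stated formula. If this mass is zero, then $\delta=0$ almost everywhere and $\mu_f=\nu_0$. Otherwise $\mu_f$ has an atom and is not Cauchy. ∎

**Example 3.2.** Consider the stationary random walk $\theta_{t+1}=\theta_t+\zeta_t \pmod 1$. Let its i.i.d. steps have density $1+\delta$ on $(0,\frac12)$ and $1-\delta$ on $(\frac12,1)$, where $0<\delta<1$. Then (S) holds and the limit is exactly $\nu_\delta$. Thus the drift creates an atom of mass $\delta$ at zero, and the limit has no other mass in $|x|<\delta/\sqrt{1-\delta^2}$.

**Example 3.3.** Let $\theta_t=\pi^{-1}\arctan X_t \pmod 1$, where $X_t$ is a nondegenerate stationary Gaussian ARMA process. This is a linked process in the sense of Fisher and Lee (1994). It satisfies (S), and $(X_1,X_2)$ is exchangeable. The limit is the standard Cauchy law, however strong the autocorrelation.

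### 3.2 A spectral test

Let $F_n$ be the distribution function of $\mu(A/\ell_n)$, and put

$$SD=\sup_x\Big|F_n(x)-\frac12-\frac{\arctan x}\pi\Big|.$$

Let $C_\alpha$ be the $(1-\alpha)$-quantile of $SD$ for $2n$ independent uniform observations. The test rejects randomness when $SD>C_\alpha$.

**Corollary 3.4.** *For fixed $\alpha\in(0,1)$, this test has level at most $\alpha$ for every continuous distribution. Its power tends to one against every process satisfying (S) for which $(\theta_1,\theta_2)$ is not exchangeable.*

*Proof.* The null law of $A$ is distribution-free, which gives the level. Theorem 2.6 and the continuity of the Cauchy distribution function give $C_\alpha\to0$. Under the stated alternatives, Theorem 3.1 gives $SD\ge\frac12\mu_f(\{0\})-o_P(1)$, and $\mu_f(\{0\})>0$. ∎

We have not studied the finite-sample power. By Example 3.3, the limiting distribution does not reveal reversible dependence, so this test is no substitute for those of Gehlot and Laha (2025).

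## 4 Concluding Remarks

Closing a line into a circle changes the typical size of an eigenvalue from bounded to logarithmic. On that scale, the spectrum of an RCAG has an explicit limit. The limit is Cauchy under randomness, and it departs from the Cauchy law exactly when consecutive observations fail to be exchangeable.

Several questions remain open. Our proofs give no rate of convergence, and for $k\sim n/2$ they show only that $\lambda_k=o_P(\log n)$. It would be useful to know whether a second term in (12) detects the reversible dependence that the Cauchy law misses. Finally, intersection graphs of random boxes on a torus lead to hyperbolic crosses of higher dimension, and we expect a Cauchy law there with a higher power of $\log n$.
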